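\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof.]{\par\noindent{\bf #1}\ }{\hfill$\bullet$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\ii}{{\bf i}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A continuous multiplier whose distribution is not recovered
by the eigenvalues of its finite sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite sections of a multiplication operator in a Jacobi basis (for instance the Legendre or a
Chebyshev basis) have singular values distributed as the modulus of the multiplier. If the multiplier is
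real, their eigenvalues are distributed as the multiplier itself. We show that the latter statement fails
for continuous complex multipliers. For every Jacobi weight and every $\theta>0$ we construct a continuous
multiplier, unimodular outside a set of arcsine measure at most $\theta$, such that along a sequence of
sizes $n$ at least $(1-\theta)n$ eigenvalues tend to zero at a prescribed speed. Its range is a closed disk.
We also obtain a continuous even Toeplitz symbol, hence one with no winding, whose eigenvalues are not
canonically distributed.
\end{abstract}

\section{Introduction}\label{sec:1}

This note grew out of a case left undecided in the paper of Serra-Capizzano \cite{serra}, which in turn
continues a study by Morrison \cite{morrison}. Let $w(x)=(1-x)^\alpha(1+x)^\beta$, $\alpha,\beta>-1$, let
$\{e_j\}$ be its orthonormal polynomials, and for a bounded function $\phi$ on $[-1,1]$ put
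\[
M_n[\phi]=\Big(\int_{-1}^1\phi\, e_ie_j\,w\,dx\Big)_{i,j=0}^{n-1},\qquad
d\omega=\frac{dx}{\pi\sqrt{1-x^2}} .
\]
We write $\{M_n[\phi]\}\sim_\lambda(\phi,\omega)$ if, for every continuous $F$ with bounded support, the
mean of $F$ over the eigenvalues of $M_n[\phi]$ tends to $\int F(\phi)\,d\omega$. For real $\phi$ this
relation goes back to Szeg\H o \cite{GS}. For complex $\phi$, Propositions 3.1 and 3.2 of \cite{serra} give the
distribution of the singular values of $M_n[\phi]$ and of the eigenvalues of an associated circulant.
The eigenvalues of $M_n[\phi]$ itself are only said to depend on the geometry of the range and on a Hankel
correction. Is the passage to circulants really needed, at least when $\phi$ is continuous?

In the Fourier basis it is, because of winding: the Toeplitz matrices of $e^{\ii t}$ are nilpotent
(see also \cite{BG} for the instability of such spectra). Here, however, the relevant symbol is the even
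function $\phi(\cos t)$, which winds around no point, and the known results are positive. A continuous
symbol without winding has the canonical Toeplitz eigenvalue distribution if its range has zero area
\cite{widom,BS}. Tilli \cite{tilli} reaches the same conclusion for every bounded symbol whose essential range
has empty interior and connected complement. For banded locally Toeplitz matrices, Shapiro \cite{shapiro}
has recently given a zero area criterion and an example of nonconvergence with positive area, but that
example has variable coefficients. We know of no earlier counterexample with a continuous multiplier or a
continuous even symbol.

We construct one for every Jacobi weight (Theorem \ref{th:main}). The failure is almost total: $|\phi|=1$ on
a set of measure close to one and yet, along a subsequence, a proportion close to one of the eigenvalues
tends to $0$. Thus the singular value statement of \cite{serra} cannot be turned into an eigenvalue statement,
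even for continuous multipliers and the Chebyshev or Legendre weight. Moreover, the empty interior in Tilli's
theorem cannot be dropped even for continuous even symbols (Theorem \ref{th:toeplitz}).

The idea is the following. On most of the interval $\phi$ runs once around the unit circle, and on the
small remaining part it fills the disk. The compression of a diagonal matrix to the hyperplane orthogonal to
$(1,\ldots,1)$ has as eigenvalues the critical points of the original characteristic polynomial
(see \cite{pereira}), so it is nilpotent when the diagonal consists of the roots of unity. Lobatto quadrature
shows that $M_n[\phi]$ is close to such a compression plus a correction of bounded rank. This correction is
not small, and it spoils the effect. We use the space-filling part of $\phi$ to cancel it, for all spectral
parameters in the disk outside some tiny holes, by a perturbation of arbitrarily small uniform norm. A fixed
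point argument removes the remaining error.

Section \ref{sec:2} collects four independent tools. In Section \ref{sec:3} we construct the multiplier and
treat the Toeplitz case. Section \ref{sec:4} lists some open questions.

\section{Notation and tools}\label{sec:2}

Eigenvalues are counted with algebraic multiplicity. We write $\ii$ for the imaginary unit, ${\bf D}$ for
the open unit disk, $D(c,r)$ for the open disk of center $c$ and radius $r$, $[x]$ for the unit mass at $x$,
and $\mu(f)=\int f\,d\mu$. Matrix norms are spectral norms, and $X^T$ is the transpose without conjugation.

\subsection{A quadrature model for the finite sections}\label{subs:2-1}

Let $P$ be the orthonormal polynomial of degree $n-1$ for $(1-x^2)w$, and let $Q=(1-x^2)P$. The zeros
$x_j=\cos t_j$ of $Q$, $0=t_0<\cdots<t_n=\pi$, are the nodes of the Lobatto formula, which has weights $w_j>0$
and is exact up to degree $2n-1$. Put
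\[
u_j=\frac{\sqrt2}{\sqrt{w_j}\,Q'(x_j)},\qquad \bar n=n+\frac{\alpha+\beta+1}2 .
\]
We use the following classical facts.
\begin{description}
\item[A.] $t_j=\pi j/n+O(1/n)$ uniformly in $j$ \cite[Theorem 8.9.1]{szego}.
\item[B.] $u_j^2=1/\bar n$ for $0<j<n$, $u_0^2=(1+\alpha)/\bar n$, and $u_n^2=(1+\beta)/\bar n$. The first
identity is \cite[(15.3.1)]{szego} for the Christoffel numbers $(1-x_j^2)w_j$ of $(1-x^2)w$. The other two
follow because $(wQ)'/w$ is orthogonal to the polynomials of degree less than $n$, so that its value at $x_j$
is proportional to $1/(w_jQ'(x_j))$.
\item[C.] $P^2(1-x^2)w\,dx\to d\omega$ weakly. Let $S$ be the outer function in ${\bf D}$ with
$|S(e^{\ii t})|=w(\cos t)|\sin t|$. For fixed $a=(\zeta+\zeta^{-1})/2$, $0<|\zeta|<1$,
\[
|Q(a)|^{-2}=(2\pi+o(1))\,|\zeta|^{2n}|S(\zeta)|/|1-a^2|
\]
\cite[Section 12.1]{szego}.
\item[D.] $\sum_{0<j<n}w_j|R(x_j)|\le C_w\int|R|w\,dx$ for all polynomials $R$ of degree at most $2n$. This is the
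Marcinkiewicz--Zygmund inequality of \cite[Theorem 9.25]{nevai} for the weight $(1-x^2)w$ and the factor
$(1-x^2)^{-1}$.
\end{description}

Consider finitely many distinct points $a_g$, $g\ge1$, of the open upper half plane. The indices
$0\le g\le m$ are called {\em basic}, and the points $a_g$ with $g>m$ are called {\em resonators}. Put
$\eta_g=1$ for basic $g$, $\eta_g=\Im a_g$ for $g>m$, and
\[
k_0(x)=1,\qquad k_g(x)=\frac{\sqrt{\eta_g}}{x-a_g}\quad(g\ge1).
\]
For a complex measure $\mu$ on $[-1,1]$ let ${\cal G}[\mu]=(\mu(k_gk_h))_{g,h}$. Its basic block is
$G[\mu]=\int V\,d\mu$, where $V(x)=(k_g(x)k_h(x))_{g,h=0}^m$. The resonators will always satisfy $\eta_g\le1$
and the Carleson condition
\begin{equation}\label{carleson}
\sum_{g>m:\ \Re a_g\in I,\ \eta_g\le|I|}\eta_g\le3|I|\qquad\mbox{for every interval }I .
\end{equation}

\begin{lemma}\label{lem:model}
Let $\phi_*=\sum_{g=1}^m\varphi_gk_g$ with all $\varphi_g\ne0$. There are numbers $\gamma_1,\ldots,\gamma_m$,
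depending only on $w$, $\phi_*$ and $n$ and having nonzero limits as $n\to\infty$, with the following property.
Fix $\epsilon>0$, resonators with $|\Re a_g|\le x_*<1$, and numbers $\gamma_g$ with $0<|\gamma_g|\le\epsilon$
for $g>m$. If $n$ is large, then for all $\lambda_0,\ldots,\lambda_n$ such that
\[
|\lambda_j-\phi_*(x_j)|\le\epsilon,\qquad\lambda_0=\phi_*(1),\qquad\lambda_n=\phi_*(-1),
\]
there is a function $\Phi$ with $\|\Phi-\phi_*\|_\infty\le C(w,x_*)\epsilon$ for which $\det(M_n[\Phi]-z)$ is a
constant multiple of $\prod_j(\lambda_j-z)\det{\cal L}_n(z)$, where
\begin{equation}\label{Ln}
{\cal L}_n(z)=\diag\big(0,(1/\gamma_g)_{g\ge1}\big)+{\cal G}\Big[\sum_{j=0}^n\frac{u_j^2\,[x_j]}{\lambda_j-z}\Big].
\end{equation}
\end{lemma}
\begin{proof}
On the polynomials of degree at most $2n-2$ consider the functional
\[
L(R)=\sum_jw_j\lambda_jR(x_j)+2\sum_{g\ge1}\gamma_g\eta_g\frac{R(a_g)}{Q(a_g)^2}.
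\]
The error of the Lobatto formula for $R(x)/(x-a)$ is
\[
\frac{R(a)}{Q(a)}\int\frac{Qw\,dx}{x-a}=\frac{R(a)}{Q(a)^2}\,(1-a^2)\int\frac{P^2(1-x^2)w\,dx}{x-a}.
\]
For $1\le g\le m$ we therefore take $\gamma_g=\frac12\varphi_g(1-a_g^2)\int k_gP^2(1-x^2)w\,dx$, which has a
nonzero limit by {\bf C}. Then
\[
L(R)-\int R\phi_*w\,dx=\sum_{0<j<n}w_j(\lambda_j-\phi_*(x_j))R(x_j)+2\sum_{g>m}\gamma_g\eta_g\frac{R(a_g)}{Q(a_g)^2}.
\]
The first sum has modulus at most $C\epsilon\int|R|w\,dx$ by {\bf D}. For large $n$ so has the second, by {\bf C},
(\ref{carleson}) and Carleson's embedding theorem \cite[Chapter II]{garnett}, applied to the $H^1$ function
$\zeta^{2n}R((\zeta+\zeta^{-1})/2)S(\zeta)$. By the Hahn--Banach theorem, $L(R)=\int R\Phi w\,dx$ with
$\|\Phi-\phi_*\|_\infty\le C\epsilon$.

For a polynomial $p$ of degree less than $n$ put $y_j=\sqrt{w_j}\,p(x_j)$. The partial fraction expansion of $p/Q$
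gives
\[
\sum_ju_jy_j=0,\qquad\sum_j\frac{u_jy_j}{x_j-a}=-\sqrt2\,\frac{p(a)}{Q(a)}.
\]
Let ${\bf K}$ be the matrix with columns ${\bf k}_g=(u_jk_g(x_j))_j$, $g\ge0$. The map $p\mapsto y$ is a real
isometry onto ${\bf k}_0^\perp$, and it identifies $M_n[\Phi]$ with the compression of
$\diag(\lambda_j)+\sum_{g\ge1}\gamma_g{\bf k}_g{\bf k}_g^T$ to ${\bf k}_0^\perp$. Hence $\det(M_n[\Phi]-z)$ is a
constant multiple of
\[
\det\begin{pmatrix}\diag(\lambda_j-z)&{\bf K}\\ {\bf K}^T&-\diag(0,(1/\gamma_g)_{g\ge1})\end{pmatrix},
\]
and it remains to eliminate the upper left block.
\end{proof}

\subsection{Rings of poles}\label{subs:2-2}

Let $\zeta_p=e^{2\pi\ii p/N}$. For a polynomial $v$ let $\|v\|$ be its maximum modulus on the closed unit disk,
and put
\[
\chi_v(\zeta)=\zeta\Big(1-\int_0^\zeta v\Big),\qquad
\Sigma_v(\zeta)=\frac1N\sum_{p=1}^N\frac1{\chi_v(\zeta_p)-\chi_v(\zeta)} .
\]
The norm $\|f\|_{\rm Lip}$ is the sum of the supremum of $|f|$ and of the Lipschitz constant of $f$ on $[-1,1]$.

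\begin{definition}\label{def:regular}
A cyclic sequence $y_1,\ldots,y_N$ in $[-1,1]$ is $K$-regular if, whenever $\|f\|_{\rm Lip}\le1$, one can write
$f(y_p)=s_p+s_p'$, where $|s_p|\le K$, $|s_{p+1}-s_p|\le K/N$ cyclically, and all partial sums of the $s_p'$
have modulus at most $K$.
\end{definition}

\begin{lemma}\label{lem:ring}
Let $\deg v\le N-2$ and $\|v\|\le1/4$. Then $\chi_v$ is injective on the closed unit disk. For
$|\zeta|\le1-1/N$ and every $K$-regular sequence we have, with absolute constants,
\begin{gather}
\Sigma_v(\zeta)=\frac{\zeta^{N-1}}{(1-\zeta^N)\chi_v'(\zeta)}+v(\zeta)+O(\|v\|^2),\label{ring1}\\
\frac1N\sum_{p=1}^N\frac{f(y_p)}{\chi_v(\zeta_p)-\chi_v(\zeta)}=O(K\|f\|_{\rm Lip}).\label{ring2}
\end{gather}
\end{lemma}
\begin{proof}
Write $\chi_v(\xi)-\chi_v(\zeta)=(\xi-\zeta)(1+h(\xi,\zeta))$. From $|\chi_v'-1|\le2\|v\|$ we obtain
\[
|h|\le2\|v\|\le\frac12,\qquad|h_\xi|,|h_\zeta|\le\frac{4\|v\|}{|\xi-\zeta|},\qquad
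|h_{\xi\zeta}|\le\frac{8\|v\|}{|\xi-\zeta|^2}.
\]
In particular $\chi_v$ is injective. We average over $\xi=\zeta_p$ the identity
\[
\frac{\chi_v'(\zeta)}{\chi_v(\xi)-\chi_v(\zeta)}=\frac1{\xi-\zeta}-h_\zeta+\frac{hh_\zeta}{1+h}.
\]
The first term gives $\zeta^{N-1}/(1-\zeta^N)$. The second has degree less than $N$ in $\xi$ and gives
$-h_\zeta(0,\zeta)=v(\zeta)$. The mean of the third over the whole circle is its value at $\xi=0$, which is
$O(\|v\|^2)$. Its discrete mean differs from this by at most its total variation divided by $N$. This is again
$O(\|v\|^2)$, since $\int_{|\xi|=1}|\xi-\zeta|^{-2}|d\xi|\le2\pi N$. Dividing by $\chi_v'(\zeta)$ we get (\ref{ring1}).

For (\ref{ring2}), let $\zeta_{p_0}$ be a root nearest to $\zeta$. The constant $s_{p_0}$ contributes
$s_{p_0}\Sigma_v=O(K)$. The differences satisfy $|s_p-s_{p_0}|\le2K|\zeta_p-\zeta|$ and contribute $O(K)$. So do
the $s_p'$, by summation by parts, since the kernel has supremum and total variation $O(N)$.
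\end{proof}

For integers $M<M'$, let ${\cal V}_{M,M'}$ be the de la Vall\'ee Poussin operator. It multiplies the $j$-th Taylor
coefficient at $0$ by $1$ for $j\le M$, by $0$ for $j\ge M'$, and by $(M'-j)/(M'-M)$ in between. Since Fej\'er
means are contractions,
\begin{equation}\label{vp}
\|{\cal V}_{M,M'}f\|\le\frac{M'+M}{M'-M}\,\varrho^{-M'}\max_{|\zeta|\le\varrho}|f(\zeta)|,\qquad0<\varrho\le1 .
\end{equation}

\subsection{Rational approximation with small coefficients}\label{subs:2-3}

For $\delta>0$ let
\[
{\bf L}=\big\{z\in\delta(\tfrac12+{\bf Z}+\ii{\bf Z}):\ \big||z|-1\big|\ge\delta\big\},\qquad{\cal C}={\bf L}\cap{\bf D}.
\]
The next lemma is a discrete form of Vitushkin's localization scheme \cite[Chapter VIII]{gamelin}.

\begin{lemma}\label{lem:runge}
Let $0<\epsilon<1$ and let $\delta$ be small in terms of $\epsilon$. Let $T$ be holomorphic near
$\{|z|\le1+\epsilon/2\}$, except for simple poles in ${\cal C}$. Assume that $|T|\le B$ on $|z|=1+\epsilon/2$ and that
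the moduli of the residues have sum at most $B$. Then there are finitely many numbers $A_\nu$ and tuples
$q_{\nu,1},\ldots,q_{\nu,9}\in{\bf L}$, each tuple lying in a disk of radius $\epsilon$ centered in
$\overline{\bf D}$, such that $\sum|A_\nu|\le C_\epsilon\delta^7B$ and
\[
T(z)-\sum_\nu\frac{A_\nu}{(z-q_{\nu,1})\cdots(z-q_{\nu,9})}
\]
is holomorphic and bounded by $C_\epsilon\delta^8B$ for $|z|\le1+\epsilon/8$.
\end{lemma}
\begin{proof}
Let $f$ be the product of $T$ and a fixed smooth cutoff, equal to $1$ for $|z|\le1+\epsilon/4$ and supported in
$D(0,1+\epsilon/2)$. The measure $\mu=\pi^{-1}\bar\partial f$ consists of the residues of $T$ and of a density
in the annulus between these two radii, and $f(z)=\int d\mu(y)/(z-y)$. Subtracting the principal parts and using
the maximum principle, we see that $\|f\|_{L^1}+\|\mu\|\le C_\epsilon B$. Take a smooth partition of unity
$\{\psi_j\}$ with bounded overlap, supports of diameter $O(\delta)$ and gradients $O(1/\delta)$, and put
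$\mu_j=\pi^{-1}\bar\partial(\psi_jf)$. Then $\mu=\sum\mu_j$, $\sum\|\mu_j\|\le C_\epsilon B/\delta$, and every
$\mu_j$ annihilates the holomorphic polynomials.

The error of Lagrange interpolation of $y\mapsto1/(z-y)$ at $q_1,\ldots,q_8$ is
\begin{equation}\label{lagrange}
\frac{(y-q_1)\cdots(y-q_8)}{(z-y)(z-q_1)\cdots(z-q_8)} .
\end{equation}
For every $y$ choose measurably eight distinct points of ${\bf L}$ within $O(\delta)$ of $y$, including $y$ if
$y\in{\bf L}$. Replace $[y]$ by the measure on these points that evaluates the interpolating polynomial at $y$.
This defines a linear map $\mu\mapsto\hat\mu$ of norm $O(1)$, which fixes the masses at points of ${\bf L}$ and
preserves the holomorphic moments up to degree $7$. By (\ref{lagrange}), $T(z)-\int d\hat\mu(y)/(z-y)$ is
holomorphic and at most $C_\epsilon\delta^8B$ for $|z|\le1+\epsilon/8$.

For each $j$ fix eight points of ${\bf L}$ within $O(\delta)$ of the support of $\psi_j$. Since $\hat\mu_j$
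annihilates the polynomials of degree at most $7$, the function $\int d\hat\mu_j(y)/(z-y)$ is the integral of
(\ref{lagrange}) against $\hat\mu_j$. This is a sum of the required form, whose coefficients have total modulus
$O(\delta^8\|\mu_j\|)$. Summing over $j$ finishes the proof.
\end{proof}

\subsection{Layers of resonators}\label{subs:2-4}

In (\ref{Ln}) every pole $\lambda_j$ comes with a positive mass. We now show that resonators can imitate complex
masses, provided that they are arranged on many well separated scales.

Fix $a_1,\ldots,a_m$ and finitely many disjoint compact intervals $W_i\subset(-1,1)$, called {\em windows}.
Assume that the closed disks $B_i$ with diameters $W_i$ contain none of $a_1,\ldots,a_m$. Let $W_i^\circ$ be the
middle quarter of $W_i$. Let $U$ be the union of the open disks concentric with the $B_i$ and of half their
radii, and of small disks around $a_1,\ldots,a_m$ whose closures avoid the real axis and the $B_i$.
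A complex measure $\mu$ on $[-1,1]$ is {\em $K$-tame} if $|\mu(1)|\le K$ and its Cauchy transform
$\int d\mu(x)/(x-a)$, $\Im a>0$, continues holomorphically to $U$ with modulus at most $K$.

To each window we attach ten distinct complex numbers $c_{i,0},\ldots,c_{i,9}$. We also fix $\gamma>0$ and
finitely many {\em types}. A type $\nu$ consists of a window $W_i$, a number $\rho_\nu>0$, a smooth function
$\psi_\nu$ supported in $W_i^\circ$ with $|\psi_\nu|\le1$, and three rational functions $b_\nu$, $\tilde b_\nu$,
$d_\nu$. We require that $\sum\rho_\nu\le1$ and that each of $b_\nu$, $\tilde b_\nu$ and $d_\nu-1/\gamma$ has the form
\begin{equation}\label{form}
\sum_{l=0}^9\frac{r_l}{c_{i,l}-z},\qquad\sum_lr_l=0,\qquad|r_l|\le\kappa_0 ,
\end{equation}
where $\kappa_0$ is a small absolute constant. Put
\begin{equation}\label{Sz}
S_z=-2\sum_\nu\rho_\nu\frac{b_\nu(z)\tilde b_\nu(z)}{d_\nu(z)}\,\psi_\nu(x)\,dx .
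\end{equation}

\begin{lemma}\label{lem:layers}
Let $\Omega$ be a compact set containing no $c_{i,l}$ and no zero of any $d_\nu$, and let $K,\epsilon_1>0$. There
are resonators with $\Re a_g\in\bigcup W_i$, numbers $\gamma_g=\pm\gamma$ for $g>m$, and real functions
$\tau_{i,l}$ supported in $W_i$ with $|\tau_{i,l}|\le1/(10\pi)$ and $\sum_l\tau_{i,l}=0$, such that the following
holds. For $z\in\Omega$ and $K$-tame $\mu$ put
\[
{\cal L}=\diag\big(0_{m+1},(1/\gamma_g)_{g>m}\big)+{\cal G}[\mu+\tau_z],\qquad
\tau_z=\sum_{i,l}\frac{\tau_{i,l}(x)\,dx}{c_{i,l}-z}.
\]
Then the block $g,h>m$ of ${\cal L}$ has an inverse bounded uniformly in $z$ and $\mu$, and its Schur complement
differs from $G[\mu+S_z]$ by at most $\epsilon_1$ in norm.
\end{lemma}
\begin{proof}
{\em The layers.} Let $J$ be a large integer. Split every type $\nu$ into $J$ layers, each with density
$\rho_\nu/J$. Number all layers by $j=1,2,\ldots$ and call their densities $\rho^{(j)}$. The basic indices form
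layer $0$. Choose small heights $\eta^{(j)}$ with $\eta^{(j+1)}\le\eta^{(j)}/2$, to be further restricted below.
If layer $j$ has type $\nu$ and window $W_i$, its resonators have imaginary part $\eta^{(j)}$, and their real parts
are the points of $W_i^\circ$ in an arithmetic progression of step $\eta^{(j)}/\rho^{(j)}$. Along the progression
let $(s_g,s_g')$ run periodically through the four pairs of signs, and put
\[
b_g=s_g\psi_\nu(\Re a_g)b_\nu(z)+s_g'\tilde b_\nu(z),\qquad d_g=s_gs_g'd_\nu(z),\qquad\gamma_g=s_gs_g'\gamma .
\]
For basic $g$ put $b_g=0$. A layer with $\eta^{(j)}\le|I|$ contributes at most $\rho^{(j)}|I|+\eta^{(j)}$ to the sum
in (\ref{carleson}), so that condition holds. Moreover, the pseudo-hyperbolic distances between resonators are at
least $1/3$. All constants below are independent of $J$, of the heights, of $z$ and of $\mu$.

{\em The functions $\tau_{i,l}$.} By Carleson's interpolation theorem \cite[Chapter VII]{garnett}, the resonators
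form an interpolating sequence with an absolute constant. One can also prescribe the values $\eta_gH'(a_g)$, by
taking $H=H_1+BH_2$, where $B$ is the Blaschke product of the sequence. We apply this to
$e^{-\ii a/\eta^{(1)}}H(a)$. It gives functions $H_{i,l}$, holomorphic in the upper half plane, such that
\[
|H_{i,l}(a)|\le C_0\kappa_0\,e^{-\Im a/\eta^{(1)}}
\]
with $C_0$ absolute, and such that, for the resonators above $W_i$, the numbers $H_{i,l}(a_g)$ and
$\eta_gH_{i,l}'(a_g)$ are the coefficients of $1/(c_{i,l}-z)$ in $b_g$ and in $d_g$. By (\ref{form}) we may take
$H_{i,0}=-\sum_{l\ge1}H_{i,l}$. Let $\tau_{i,l}=\pi^{-1}\Im H_{i,l}$ on $W_i$. The required bound holds for
$\kappa_0=1/(10C_0)$.

Write $\tau_{i,l}=(H_{i,l}-\overline{H_{i,l}})/(2\pi\ii)$, and move the two integrals over $W_i$ to the upper and
to the lower half of $\partial B_i$. We find that $\int\tau_{i,l}\,dx=O(\eta^{(1)})$, and that the Cauchy transform
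of $\tau_{i,l}\,dx$ is $H_{i,l}1_{B_i}$ plus a function which is holomorphic and $O(\eta^{(1)})$ on $U$.
The entries of ${\cal G}$ are given by the total mass, the values and the first divided differences of the Cauchy
transform. Therefore ${\cal L}={\cal R}+{\cal N}$, where ${\cal N}$ vanishes on the basic block,
\[
{\cal N}_{gg}=d_g,\qquad{\cal N}_{gh}={\cal N}_{hg}=\sqrt{\eta_g}\,(b_g-b_h)k_h(a_g)\qquad(g>m,\ h\ne g),
\]
and ${\cal R}$ is built like ${\cal G}[\mu]$ from a mass and a holomorphic function on $U$, both within
$O(\eta^{(1)})$ of those of $\mu$. The estimates that follow are uniform over all such data bounded by $K+1$.
Hence the dependence of ${\cal R}$ on the heights causes no circularity.

{\em Choice of the heights.} Let $S^{(j)}$ be the share of layer $j$ in (\ref{Sz}), and let
${\cal R}^{(j)}={\cal R}+\sum_{j'>j}{\cal G}[S^{(j')}]$. The Cauchy transforms of the $\psi_\nu\,dx$ are smooth in the
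closed upper half plane. So for $g>m$ we have ${\cal R}^{(j)}_{gh}=\sqrt{\eta_g\eta_h}\,r_h^{(j)}(a_g)$, where the
functions $r_h^{(j)}$ are uniformly bounded and uniformly Lipschitz on fixed rectangles above the $W_i^\circ$.
For $g$ in layer $j\ge1$ and $h$ in an earlier layer put
\[
Y_{gh}={\cal R}^{(j)}_{gh}+{\cal N}_{gh}=\sqrt{\eta_g}\,\big(b_gk_h(a_g)+f_h(a_g)\big),\qquad
f_h=\sqrt{\eta_h}\,r_h^{(j)}-b_hk_h .
\]
Let $Y_j$ be this rectangular block and let $D_j$ be the diagonal matrix of the $d_g$ in layer $j$. Keep the earlier
layers fixed and let $\eta^{(j)}\to0$. For fixed $k,k',f,f'$ and a fixed value of $\psi_\nu$, the mean of
$(b_gk+f)(b_gk'+f')/d_g$ over the four pairs of signs is $2\psi_\nu b_\nu\tilde b_\nu kk'/d_\nu$. By Riemann sums,
\[
(Y_j^TD_j^{-1}Y_j)_{hh'}\longrightarrow-S^{(j)}(k_hk_{h'}).
\]
We take $\eta^{(j)}$ so small that the matrix of the errors has norm at most $\rho^{(j)}/J$.

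By (\ref{carleson}) and the dual form of the embedding theorem,
$\|\sum\xi_hk_h\|_{L^2(-1,1)}\le C\|\xi\|$ for every vector $\xi$. Also
$|\sum\xi_h\sqrt{\eta_h}\,r_h^{(j)}|\le C\|\xi\|$, since $\sum\eta_h\le m+7$. For small $\eta^{(j)}$, every $f$ in the
span of the earlier $k_h$ satisfies $\sum_g\eta_g|f(a_g)|^2\le2\rho^{(j)}\|f\|^2_{L^2(-1,1)}$, with $g$ running over
layer $j$, and this layer has at most $\rho^{(j)}/\eta^{(j)}$ elements. We impose these conditions too. Then
\begin{equation}\label{Yj}
\|Y_j\|^2\le C\rho^{(j)}.
\end{equation}

{\em An approximate factorization.} Let $D$ be the direct sum of the $D_j$, and let $G^\sharp$ be the basic block of
${\cal R}^{(0)}$, so that $G^\sharp=G[\mu+S_z]+O(\eta^{(1)})$. Let $T$ be block lower triangular, with identity blocks
on the diagonal and with $D_j^{-1}Y_j$ to the left of the $j$-th of them. Up to the errors just bounded, whose
total norm is at most $1/J$, the matrix $T^T(G^\sharp\oplus D)T$ agrees with ${\cal L}$ on the basic block and on all
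blocks joining different layers. On the diagonal block of layer $j\ge1$, ${\cal L}$ exceeds it by the corresponding
block of ${\cal R}^{(j)}+{\cal N}$ minus $D_j$. This difference has norm $O(\rho^{(j)})$. Indeed, the entries of
${\cal R}^{(j)}$ there are $O(\eta^{(j)})$, and the rest is the commutator of $\diag(b_g)$ with the matrix
$(\eta^{(j)}/(a_g-a_h))_{g\ne h}$, whose norm is at most $\pi\rho^{(j)}$ by Hilbert's inequality. Thus
\[
\|{\cal L}-T^T(G^\sharp\oplus D)T\|\le C/J .
\]
If $T\xi=y$, then (\ref{Yj}) gives, for the components in the layers up to $j$,
\[
\|\xi_{\le j}\|^2\le(1+C\rho^{(j)})\|\xi_{<j}\|^2+2\|y_j\|^2 .
\]
Since $\sum\rho^{(j)}\le1$, it follows that $\|T^{-1}\|\le C$. Consequently
${\cal L}=T^T\big((G^\sharp\oplus D)+O(1/J)\big)T$. The congruence by $T$ changes neither the invertibility of the
resonator block nor its Schur complement, and $\|D^{-1}\|\le C$. It suffices to take $J$ large and $\eta^{(1)}$ small.
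\end{proof}

\section{Construction of the multiplier}\label{sec:3}

The main result is the following.

\begin{theorem}\label{th:main}
Let $w$ be a Jacobi weight, let $0<\theta<1$, and let $\{\epsilon_n\}$ be any sequence of positive numbers. There is
a continuous function $\phi:[-1,1]\to{\bf C}$ such that
\begin{description}
\item[a)] the range of $\phi$ is a closed disk and $\omega\{|\phi|=1\}\ge1-\theta$;
\item[b)] for infinitely many $n$, at least $(1-\theta)n$ eigenvalues of $M_n[\phi]$ have modulus less than
$\epsilon_n$.
\end{description}
In particular, if $\theta<1/2$ and $\epsilon_n\to0$, then $\{M_n[\phi]\}\sim_\lambda(\phi,\omega)$ is false.
\end{theorem}

We first treat a single large size, then iterate, and finally turn to Toeplitz matrices.

\subsection{A single section}\label{subs:3-1}

\begin{definition}\label{def:admissible}
Let $\phi$ be continuous on $[-1,1]$ and let $E\subset(0,\pi)$ be a finite union of disjoint compact intervals
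of positive length. The pair $(\phi,E)$ is admissible if $\phi(\pm1)=2$,
\[
\phi(\cos t)=\exp\big(2\pi\ii\,|E\cap[0,t]|/|E|\big)\qquad(t\in E),
\]
and every point of $\overline{\bf D}$ equals $\phi(\cos t)$ for some $t\in[0,\pi]\setminus E$.
\end{definition}

\begin{proposition}\label{prop:one}
Let $(\phi,E)$ be admissible, $\epsilon>0$ and $0<\theta<1$. For every large $n$ there is a bounded function $\Phi$ with
$\|\Phi-\phi\|_\infty\le\epsilon$ such that $0$ is an eigenvalue of $M_n[\Phi]$ of multiplicity at least
$(1-\theta)|E|n/\pi$.
\end{proposition}
\begin{proof}
It is enough to take $\epsilon<1/200$ and $\theta<1/3$ and to obtain the conclusion with $C\epsilon$ and $3\theta$,
where $C$ depends only on $\phi$ and $w$. We shall choose three small numbers $\delta$, $r$, $\sigma$, then the
resonators, and then $n$, in this order. Constants in $O(\cdot)$ depend only on the data and on the choices of
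Step 1. Constants in $O_*(\cdot)$ may also depend on the choices of Steps 2 and 3, which include $\delta$ and $r$,
but on nothing chosen later.

\step{Step 1: intervals and the outer ring.}
By the theorems of Weierstrass and Runge there is $\phi_*$ as in Lemma \ref{lem:model} with
$\|\phi-\phi_*\|_\infty\le\epsilon$. Let $\{z_i\}\subset\overline{\bf D}$ be a finite $\epsilon$-net of
$\overline{\bf D}$. For each $i$ choose three compact intervals $W_i,I_i,\tilde I_i$ on which
$|\phi-z_i|<\epsilon$, all of them mutually disjoint and disjoint from $\cos E$. They lie in $\{|\phi|\le3/2\}$, hence
in some $[-x_*,x_*]$ with $x_*<1$ independent of $\epsilon$. We take them so short that the $W_i$ are windows in the
sense of Subsection \ref{subs:2-4} and that
\begin{equation}\label{hulls}
k_1(I_i)\mbox{ and }k_1(\tilde I_i)\mbox{ have disjoint convex hulls.}
\end{equation}

By {\bf A}, the set $\cos E$ contains $N=|E|n/\pi+O(1)$ nodes. We claim that they can be listed as an
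$O(1)$-regular sequence $y_1,\ldots,y_N$ with $|\phi(y_p)-\zeta_p|\le\epsilon$. In the order of increasing $t$ the
$p$-th node has $\phi=\zeta_p+O(1/n)$, and cyclically consecutive nodes are $O(1/n)$ apart, except for one jump for each
component of $E$. Let $L=\lfloor\epsilon'N\rfloor$ with $\epsilon'>0$ small and fixed. At each jump we interleave the $L$
nodes before it with the $L$ nodes after it. Position $l$, $1\le l\le2L$, receives the next unused node of the second
block if
\[
\iota_l=\lfloor l^2/(4L)\rfloor-\lfloor(l-1)^2/(4L)\rfloor
\]
equals $1$, and the next unused node of the first block if $\iota_l=0$. Let $y_l'$ and $y_l''$ be the next unused
nodes of the first and second block (the last node, if a block is exhausted). In Definition \ref{def:regular} take
\[
s_l=f(y_l')+\frac{2l-1}{4L}\big(f(y_l'')-f(y_l')\big),\qquad
s_l'=\Big(\iota_l-\frac{2l-1}{4L}\Big)\big(f(y_l'')-f(y_l')\big)
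\]
in these positions, and $s_p=f(y_p)$ elsewhere. The increments of $s$ are $O(1/N)$. The first factor of $s_l'$ has
partial sums bounded by $1$ and the second has bounded variation, so the sequence is regular. No node has moved by
more than $L$ positions, and the claim follows if $\epsilon'$ is small.

\step{Step 2: the types.}
For every $c\in{\cal C}$ choose $i$ with $|c-z_i|\le\epsilon$ and intervals $I_c\subset I_i$,
$\tilde I_c\subset\tilde I_i$, all mutually disjoint. On $X=[-1,1]\setminus(\cos E\cup\bigcup W_i)$ choose a step
function $\lambda$ with values in ${\cal C}\cup\{|z|\ge1+\epsilon\}$, such that $|\lambda-\phi|\le2\epsilon$ and
$\lambda=c$ on $I_c\cup\tilde I_c$. Choose $c_{i,l}\in{\cal C}$ within $\delta$ of $(1-20\epsilon)z_i+l\epsilon$,
$0\le l\le9$, and put
\[
\mu_z^\circ=\frac{1_X\,d\omega}{\lambda(x)-z}+\frac1{10}\sum_{i,l}\frac{1_{W_i}\,d\omega}{c_{i,l}-z}.
\]

The entries of $V$ span a space ${\cal K}$ with basis $1,k_1,\ldots,k_m,k_1^2,\ldots,k_m^2$, and $G[\ell]$ makes sense
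for every linear functional $\ell$ on ${\cal K}$. Every diagonal matrix with vanishing $(0,0)$ entry is of this form.
Let $F=G[\ell]$, where $\ell$ is $1$ on $k_1$ and $0$ on the rest of the basis. Column $0$ of $F$ is
$(0,1,0,\ldots,0)^T$. Let $\Gamma$ be the limit of $\diag(0,1/\gamma_1,\ldots,1/\gamma_m)$. We claim that for
small $\delta$ there are types such that
\begin{equation}\label{design}
\Gamma+G[\mu_z^\circ+S_z]=\delta^{-6}\diag(0,1,\ldots,1)+\delta^{-2}zF+{\cal E}(z),
\end{equation}
where ${\cal E}$ is holomorphic and $O(\delta^2)$ for $|z|\le1+\epsilon/8$.

With ${\cal E}=0$, equation (\ref{design}) prescribes a rational function $S_z(f)$ for every element $f$ of the basis.
Lemma \ref{lem:runge} applies to each of these functions with $B=O(\delta^{-6})$. It gives an error $O(\delta^2)$ and
coefficients with $\sum|A_\nu|=O(\delta)$. Consider one term, belonging to $f$, with coefficient $A_\nu\ne0$ and poles
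$q_1,\ldots,q_9$. These poles lie within $2\epsilon$ of some $z_i$. Write $c_l=c_{i,l}$ and
$q_0=\sum_{l=0}^9c_l-\sum_{l=1}^9q_l$. Then $q_0\in\delta(\frac12+{\bf Z}+\ii{\bf Z})$ and
$|q_0-(1-200\epsilon)z_i|\le64\epsilon$, so $q_0\in{\cal C}$. Put
\[
b_\nu=\frac{\kappa\epsilon}{(z-c_0)(z-c_1)},\qquad
\tilde b_\nu=\frac{\kappa\epsilon^6(z-q_0)}{\prod_{l=2}^9(z-c_l)},\qquad
d_\nu=\frac\kappa\epsilon\prod_{l=0}^9\frac{z-q_l}{z-c_l}.
\]
The $c_l$ are at least $\epsilon/2$ apart, and all the points involved are within $300\epsilon$ of $z_i$. Hence
(\ref{form}) holds with $\gamma=\epsilon/\kappa$ if $\kappa$ is a small absolute constant. For $d_\nu$, the residues
have sum zero by the choice of $q_0$. Moreover
\[
\frac{b_\nu\tilde b_\nu}{d_\nu}=\frac{\kappa\epsilon^8}{(z-q_1)\cdots(z-q_9)} .
\]
Take smooth functions $\psi_{i,f}$, independent of $\delta$ and supported in $W_i^\circ$, such that the measures
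$\psi_{i,f}\,dx$ form the dual basis on ${\cal K}$. Define $\rho_\nu$ and $\psi_\nu$ by
$-2\kappa\epsilon^8\rho_\nu\psi_\nu=A_\nu\psi_{i,f}$ and $\|\psi_\nu\|_\infty=1$. Then $\sum\rho_\nu=O(\delta)\le1$ and
(\ref{design}) holds.

\step{Step 3: the inner rings.}
Let $B(x)=\prod_{g=1}^m(x-a_g)^3(x-\bar a_g)^3$. For $c\in{\cal C}$ let $\Pi_c$ be a monic polynomial of degree $6m+1$
with simple zeros in the interior of $I_c$. For $0\le s\le s_0$, with $s_0$ small, the zeros $y_{c,l}(s)$ of $\Pi_c-sB$
move with nonzero speed in disjoint subintervals of $I_c$. The logarithmic derivative of $\Pi_c-sB$ and its first
derivative do not depend on $s$ at $a_1,\ldots,a_m$. Therefore $\sum_lV(y_{c,l}(s))$ does not depend on $s$.

Let $N_1=8\lfloor\kappa_1n\rfloor$. For $p=1,\ldots,N_1$ let $s$ run through the values $s_0/N_1$ times
\[
2,\ 4,\ \ldots,\ N_1,\ N_1-1,\ N_1-3,\ \ldots,\ 1,
\]
and let $y_{c,l,p}$ be a node nearest to $y_{c,l}(s)$. If $\kappa_1>0$ is small, these nodes are all distinct by {\bf A}.
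For fixed $c$ and $l$ they form an $O_*(1)$-regular sequence, and
\begin{equation}\label{groups}
\sum_lV(y_{c,l,p})=\sum_lV(y_{c,l}(0))+O_*(1/n).
\end{equation}
Fix $r$ with $0<r<\delta/16$ and $(8r/\delta)^{\kappa_1}\le\delta/16$.

\step{Step 4: the parameters and the values $\lambda_j$.}
Let $M=\lceil(1-2\theta)N\rceil$ and $M'=\lfloor(1-\theta)N\rfloor$. Our parameters are polynomials $v$, $v_c$ and numbers
$\xi_c$, $c\in{\cal C}$, in the compact convex set ${\cal B}$ defined by
\[
\deg v<M',\quad\|v\|\le\delta^{3/2},\qquad\deg v_c<N_1/4,\quad\|v_c\|\le\sigma^4,\qquad|\xi_c|\le\sigma^7 .
\]
Outside the windows we put
\[
\lambda_j=\begin{cases}
\chi_v(\zeta_p)&\mbox{if }x_j=y_p,\\
c+r/\chi_{v_c}(e^{2\pi\ii p/N_1})&\mbox{if }x_j=y_{c,l,p},\\
c+\xi_c&\mbox{if }x_j\in\tilde I_c,\\
\phi_*(x_j)&\mbox{if }j=0\mbox{ or }j=n,\\
\lambda(x_j)&\mbox{for the other nodes in }X .
\end{cases}
\]
Let $\Omega^\circ=\chi_v(\{|\zeta|\le1-1/N\})$. This set lies between $D(0,1-\delta/4)$ and $D(0,1+\delta/2)$.
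The {\em hole} at $c$ is the complement of the set of points
\begin{equation}\label{coord}
z=c+r/Z,\qquad Z=\chi_{v_c}(\zeta),\qquad|\zeta|\le\sigma^{8/N_1}.
\end{equation}
It lies between $D(c,r/2)$ and $D(c,3r/2)$. Let $\Omega_n$ be $\Omega^\circ$ with the holes removed. Then
\[
\overline{D(0,\delta/4)}\subset\Omega_n\subset\Omega=\{|z|\le1+\delta/2:\ |z-c|\ge r/2\mbox{ for all }c\in{\cal C}\}.
\]
The parameters enter the measure in (\ref{Ln}) only through
\[
\mu_{n,z}=\frac1{\bar n}\sum_p\frac{[y_p]}{\chi_v(\zeta_p)-z}
+\frac1{\bar n}\sum_c\ \sum_{x_j\in I_c\cup\tilde I_c}\Big(\frac1{\lambda_j-z}-\frac1{c-z}\Big)[x_j].
\]
In the coordinate (\ref{coord}) we have
\begin{equation}\label{inversion}
\frac1{c+r/Z'-z}-\frac1{c-z}=-\frac{Z^2}r\,\frac1{Z'-Z}.
\end{equation}
So (\ref{ring2}) applies to all the rings and gives $\mu_{n,z}(f)=O_*(\|f\|_{\rm Lip})$ for $z\in\Omega_n$.
The measure $\mu_{n,z}$ is supported off the windows, and on each window $\mu_z^\circ$ is a bounded multiple of $\omega$.
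Hence $\mu_z^\circ+\mu_{n,z}$ is $K$-tame with $K=O_*(1)$.

Apply Lemma \ref{lem:layers} with these $\Omega$ and $K$ and with $\epsilon_1=\sigma^8$. The measures
$1_{W_i}d\omega/10+\tau_{i,l}\,dx$ are nonnegative, and their sum over $l$ is $1_{W_i}d\omega$. Cut $W_i$ into
$\lfloor\sqrt n\rfloor$ equal pieces. In each piece, give the values $\lambda_j=c_{i,l}$ to numbers of nodes
proportional, up to rounding, to these ten measures of the piece. By {\bf A} and {\bf B}, the measure in (\ref{Ln})
minus $\mu_{n,z}$ converges weakly to $\mu_z^\circ+\tau_z$, uniformly for $z\in\Omega$. Notice that
$|\lambda_j-\phi_*(x_j)|\le C\epsilon$ for all $j$ and $|\gamma_g|\le C\epsilon$ for $g>m$, with $C$ absolute. Thus
Lemma \ref{lem:model} applies for every choice of the parameters.

The size of ${\cal L}_n$ does not depend on $n$. So for large $n$ its resonator block is invertible on $\Omega_n$. By
Lemma \ref{lem:layers}, (\ref{design}) and (\ref{groups}), the Schur complement of this block is
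\begin{equation}\label{Gn}
G_n(z)=G^\circ(z)+\sum_c\big(f_c(z)V_c+\tilde f_c(z)\tilde V_c\big)+O_*(\sigma^8),
\end{equation}
where
\begin{gather*}
G^\circ(z)=\delta^{-6}\diag(0,1,\ldots,1)+\delta^{-2}zF+{\cal E}(z)+\frac1{\bar n}\sum_p\frac{V(y_p)}{\chi_v(\zeta_p)-z},\\
V_c=\frac{N_1}{\bar n}\sum_lV(y_{c,l}(0)),\qquad\tilde V_c=\frac1{\bar n}\sum_{x_j\in\tilde I_c}V(x_j),
\end{gather*}
and, by (\ref{inversion}) and by (\ref{ring1}) with $N_1$ in place of $N$,
\begin{equation}\label{fc}
\begin{aligned}
f_c&=-\frac{Z^2}r\Sigma_{v_c}(\zeta)=-\frac{Z^2}r\big(v_c(\zeta)+O(\sigma^8)\big),\\
\tilde f_c&=\frac1{c+\xi_c-z}-\frac1{c-z}=-\frac{\xi_c}{(z-c)^2}+O_*(\sigma^{14}).
\end{aligned}
\end{equation}
The error in (\ref{groups}) contributes $O_*(n^{-1}\log n)$ to (\ref{Gn}) and has been absorbed.

\step{Step 5: reduction to a scalar function.}
Let $*$ stand for the indices $1,\ldots,m$, and let $\Delta(G)=G_{00}-G_{0*}G_{**}^{-1}G_{*0}$. The function $G^\circ$ is
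holomorphic on the whole of $\Omega^\circ$, and its last term is $O(1)$ by (\ref{ring2}). Hence
$(G^\circ_{**})^{-1}=\delta^6(I+O(\delta^4))$, and $\Delta^\circ=\Delta(G^\circ)$ satisfies
\begin{equation}\label{Delta0}
\Delta^\circ(\chi_v(\zeta))=\frac N{\bar n}\Sigma_v(\zeta)+O(\delta^2),\qquad|\zeta|\le1-1/N .
\end{equation}
The derivative of $\Delta$ at $G^\circ(z)$ in the direction $V(x)$ is $\Psi_z(x)^2$, where
\[
\Psi_z(x)=1-(k_1(x),\ldots,k_m(x))\,(G^\circ_{**})^{-1}G^\circ_{*0}=1-\delta^4zk_1(x)+O(\delta^6).
\]
Let $\varpi_c(z)$ and $\tilde\varpi_c(z)$ be the derivatives in the directions $V_c$ and $\tilde V_c$. Each is
holomorphic on $\Omega^\circ$ and equals a positive number, bounded above and below as $n\to\infty$, times
\[
1-2\delta^4z\langle k_1\rangle+O(\delta^6),
\]
where $\langle k_1\rangle$ is a mean of values of $k_1$ on $I_c$ or on $\tilde I_c$, respectively. We use (\ref{hulls}) and
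Cauchy's estimate on $D(c,\delta/2)$, which bounds the derivative of the error at $c$ by $O(\delta^5)$. For small $\delta$
they show that
\[
\Lambda_c=(\tilde\varpi_c/\varpi_c)'(c)\qquad\mbox{satisfies}\qquad1/\Lambda_c=O_*(1).
\]
Since $f_c,\tilde f_c=O_*(\sigma^4)$, for small $\sigma$ the function $\Delta_n=\Delta(G_n)$ is holomorphic on $\Omega_n$, and
\begin{equation}\label{Deltan}
\Delta_n=\Delta^\circ+\sum_c(\varpi_cf_c+\tilde\varpi_c\tilde f_c)+O_*(\sigma^8).
\end{equation}
Near $0$, $\det{\cal L}_n$ is the product of $\Delta_n$ and a holomorphic function. By Lemma \ref{lem:model}, it remains to
find parameters for which $\Delta_n$ has a zero of order at least $M$ at the origin.

\step{Step 6: a fixed point.}
Let $h_c$ be the principal part of the Laurent series of $\Delta_n/\varpi_c$ on $|z-c|=2r$. It continues holomorphically to
the complement of the hole at $c$. Taking principal parts increases the supremum on $\Omega_n$ by at most an absolute
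factor, as one sees from the Cauchy integrals over $|z-c|=2r$ and $|z-c|=4r$. In the coordinate (\ref{coord}) write
\[
h_c=\frac{R_c}{z-c}-\frac{Z^2}r\,\Xi_c(\zeta),
\]
with $R_c$ constant and $\Xi_c$ holomorphic for $|\zeta|\le\sigma^{8/N_1}$. In (\ref{Deltan}), $\Delta^\circ$ and the terms
of the other holes are holomorphic across the hole at $c$. So (\ref{fc}) and the maximum principle give
\begin{equation}\label{parts}
R_c=-\Lambda_c\xi_c+O_*(\sigma^8),\qquad\Xi_c=v_c+O_*(\sigma^7).
\end{equation}
The function $\hat\Delta=\Delta_n-\sum_c\varpi_ch_c$ continues holomorphically to $\Omega^\circ$, where
$\hat\Delta=\Delta^\circ+O_*(\sigma^4)$. Let $\hat h_c$ be the sum of the terms of order at least $N_1/8$ in the expansion
of $h_c$ in powers of $1/(z-c)$. Since $|c|\ge\delta/2$, the choice of $r$ gives
\begin{equation}\label{tail}
\hat h_c(z)=O_*\big((8r/\delta)^{N_1/8}\big)=O_*\big((\delta/16)^n\big),\qquad|z|\le\delta/4 .
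\end{equation}

Define a map on ${\cal B}$ by
\begin{align*}
\xi_c&\longmapsto\xi_c+R_c/\Lambda_c,\\
v_c&\longmapsto{\cal V}_{N_1/8,N_1/4}(v_c-\Xi_c),\\
v&\longmapsto{\cal V}_{M,M'}\Big(v-\frac{\bar n}N\Big(\hat\Delta+\sum_c\varpi_c\hat h_c\Big)\circ\chi_v\Big).
\end{align*}
It is continuous, because all coefficients involved are integrals, over fixed circles, of functions that depend continuously
on the parameters. By (\ref{parts}) the new $\xi_c$ is $O_*(\sigma^8)$. By (\ref{parts}) and (\ref{vp}) with
$\varrho=\sigma^{8/N_1}$, the new $v_c$ has norm $O_*(\sigma^{-2}\sigma^7)=O_*(\sigma^5)$. For the new $v$, observe that
${\cal V}_{M,M'}$ annihilates the first term on the right of (\ref{ring1}). Use (\ref{Delta0}) and (\ref{vp}) with
$\varrho=1-1/N$ for the part containing $v$ and $\hat\Delta$. Use (\ref{tail}) and (\ref{vp}) with $\varrho=\delta/8$ for the
part containing the $\hat h_c$. The norm of the new $v$ is then
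\[
O(\delta^2)+O_*(\sigma^4)+O_*(2^{-n}).
\]
If $\delta$ is small, then $\sigma$ is small, and then $n$ is large, the map therefore sends ${\cal B}$ into itself. By
Brouwer's theorem it has a fixed point.

At the fixed point $R_c=0$ and the Taylor coefficients of $\Xi_c$ vanish up to degree $N_1/8$, so that $h_c=\hat h_c$. Hence
$\hat\Delta+\sum\varpi_c\hat h_c=\Delta_n$ near $0$. The equation for $v$ now says that the Taylor coefficients of
$\Delta_n\circ\chi_v$ vanish up to degree $M$. Finally $\chi_v(0)=0$, $\chi_v'(0)=1$, and $M\ge(1-3\theta)|E|n/\pi$ for
large $n$.
\end{proof}

\begin{remark}\rm
The nodes in $\tilde I_c$ and the term $\delta^{-2}zF$ serve only to remove the residue $R_c$, on which the ring around
$c$ has no first order effect by (\ref{inversion}). Topological arguments that turn approximate equal weight quadrature
into exact quadrature are familiar from the theory of spherical designs \cite{BRV}.
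\end{remark}

\subsection{Infinitely many sections}\label{subs:3-2}

\begin{proof}[Proof of Theorem \ref{th:main}.]
We construct admissible pairs $(\phi_k,E_k)$ such that $|E_k|>(1-\theta/2)\pi$ and the range of $\phi_k$ is a disk
$\{|z|\le R_k\}$. A first pair, with $R_1=2$, is obtained by taking for $E_1$ a long interval and using a Peano curve
outside it.

Given $(\phi_k,E_k)$ and a small $s=s_k>0$, apply Proposition \ref{prop:one} with $s^2$ and $\theta/2$. We get a size
$n_k$, larger than the previous ones, and a function $h$ with $\|h\|_\infty\le s^2$ and
$M_{n_k}[\phi_k+h]\in{\cal O}_k$. Here ${\cal O}_k$ is the open set of matrices of size $n_k$ with at least
$(1-\theta)n_k$ eigenvalues of modulus less than $\epsilon_{n_k}$. Approximating in $L^1(w)$, we may assume that $h$ is
continuous.

To restore admissibility, divide $[0,\pi]$ into short cells, with the endpoints of the components of $E_k$ among the
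division points. Split every cell into an initial part of relative length $1-s$ and a final part, called a pause. Let
$\Theta$ map each initial part increasingly and affinely onto its cell, and each pause to the right endpoint of its cell.
Let $\psi$ vanish on the initial parts and be the tent function of height $2/s$ on each pause. Put
\[
\phi_{k+1}(\cos t)=\phi_k(\cos\Theta(t))+\psi(t)h(\cos t),
\]
and let $E_{k+1}$ be the union of the closed initial parts of the cells contained in $E_k$. Then
$|E_{k+1}\cap[0,t]|=(1-s)|E_k\cap[0,\Theta(t)]|$, and the new pair is admissible. As the mesh tends to zero, $\Theta$ tends
uniformly to the identity and $\psi$ tends to $1$ in the weak-$*$ topology of $L^\infty$. For a fine mesh we thus have
$\|\phi_{k+1}-\phi_k\|_\infty\le3s$ and $M_{n_k}[\phi_{k+1}]\in{\cal O}_k$.

Let $R_{k+1}=R_k+2s$. On the pause ending at $t'$, the values of $\phi_{k+1}(\cos t)$ lie in the convex set
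\[
\{|z|\le R_{k+1},\ |z-\phi_k(\cos t')|\le3s\}.
\]
For a fine mesh these sets cover $\{|z|\le R_{k+1}\}$. On a very short subinterval of each pause, replace $\phi_{k+1}$ by a
path with the same endpoints that fills the corresponding convex set. The range is now the required disk, the pair is
still admissible, the section of size $n_k$ stays in ${\cal O}_k$, and $\|\phi_{k+1}-\phi_k\|_\infty\le4s_k$.

Choose the $s_k$ successively so small that $|E_{k+1}|>(1-\theta/2)\pi$, that $\sum s_k<\infty$, and that
$4\sum_{j>k}s_j$ is less than the distance of $M_{n_k}[\phi_{k+1}]$ from the complement of ${\cal O}_k$. The uniform limit
$\phi$ then satisfies {\bf b)}, and its range is a closed disk. Moreover $|\phi(\cos t)|=1$ whenever $t$ belongs to
infinitely many $E_k$, and the set of such $t$ has measure at least $(1-\theta/2)\pi$. This proves {\bf a)}.

For the last assertion, take a continuous $F$ with $0\le F\le1$, equal to $1$ near $0$ and supported in ${\bf D}$. Then
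$\int F(\phi)\,d\omega\le\theta$, whereas the mean of $F$ over the eigenvalues of $M_{n_k}[\phi]$ is at least $1-\theta$ for
large $k$.
\end{proof}

\subsection{The Toeplitz case}\label{subs:3-3}

Let $T_n(f)=(f_{i-j})_{i,j=0}^{n-1}$, where the $f_j$ are the Fourier coefficients of $f$.

\begin{theorem}\label{th:toeplitz}
Let $0<\theta<1/3$ and let $\epsilon_n>0$ tend to zero. There is a continuous, even, $2\pi$-periodic function $f$ with the
following properties. Its range is a closed disk, and $|f|=1$ outside a set of normalized measure at most $\theta$. For
infinitely many $n$, at least $(1-\theta)n$ eigenvalues of $T_{2n}(f)$ have modulus less than $\epsilon_n$. In particular,
the eigenvalues of $\{T_n(f)\}$ are not distributed as $f$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:main} with $\alpha=-1/2$, $\beta=1/2$, and put $f(t)=\phi(\cos t)$. For this weight
$e_j(\cos t)=\pi^{-1/2}\cos((j+\frac12)t)/\cos(t/2)$, whence $M_n[\phi]=(f_{i-j}+f_{i+j+1})_{i,j=0}^{n-1}$. This is the
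restriction of $T_{2n}(f)$ to the invariant subspace of the vectors that are unchanged when the order of their entries is
reversed. The last assertion follows from $(1-\theta)/2>\theta$.
\end{proof}

\begin{remark}\label{rem:area}\rm
In Theorem \ref{th:toeplitz} a range of positive area is unavoidable, by the following classical argument
(see \cite{widom,BS}). If $f$ is continuous and even and $z$ is not in its range, then $f-z$ has winding number zero. By
the first Szeg\H o theorem, $n^{-1}\log|\det T_n(f-z)|$ then tends to the mean of $\log|f-z|$. If the range has zero area,
this holds for almost every $z$, and taking Laplacians gives the canonical distribution. In particular, no even
counterexample is H\"older continuous with exponent greater than $1/2$.
\end{remark}

\section{Conclusions}\label{sec:4}

For every Jacobi weight, continuity of a complex multiplier does not ensure that the eigenvalues of the finite sections
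recover its distribution, although no winding is present. A method intended for all continuous multipliers must therefore
process the sections further, as the circulant algorithms of \cite{serra} do.

Some questions remain open. Our multiplier depends on the weight, and the construction gives no explicit modulus of
continuity. In view of Remark \ref{rem:area}, it is natural to ask whether there is a counterexample with some H\"older
exponent in $(0,1/2]$. We also control only a sparse sequence of sizes, and we do not know whether, for a continuous
multiplier, the canonical distribution can fail along every subsequence.

\end{document}
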